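\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Hiding a Subspace among Lines and Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how hard it is to find one component in a mixture of linear subspaces of different dimensions. The components are centered Gaussians in $\R^m$, each of weight at least $1/K$. One lies exactly on a subspace of codimension $q$. The others are lines and planes observed in unit noise, with covariances within $\lambda$ of the identity. Although $O(Km)$ observations identify the first subspace, we prove that over a wide range of parameters the statistical query complexity of finding it, or just of detecting it, is
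\[
m^{\Theta(\log K/\log(q\lambda^{-1}\log m))}.
\]
For a hyperplane and $K=m^3$ this is superpolynomial whenever $\lambda=m^{-o(1)}$. The classical hard instances for Gaussian mixtures are built from affine subspaces and have no centered analogue. Ours come from an integral identity that exchanges a mixture of lines for a mixture of planes. The matching upper bound is attained by semidefinite programming.
\end{abstract}
\maketitle

\section{Introduction}

Data that come from several populations, each with its own linear structure, are commonly modeled by a mixture of subspaces \cite{LZ,SC,VMS}. St.~Thomas et al.\ \cite{SLLM} gave a Gaussian likelihood for this setting in which each component has its own dimension, covariance and noise level. They inferred the dimensions by a random walk on the sphere into which Conway et al.\ \cite{CHS} embed all Grassmannians of $\R^m$. Their discussion calls for procedures that scale better, such as an EM algorithm or an efficient fully Bayesian method. In this paper we ask whether the dimensions in their model can be learned in polynomial time at all.

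For $K$ linear subspaces the algorithmic record is encouraging. The algebraic method of Vidal et al.\ \cite{VMS} uses polynomials of degree $K$ and costs $m^{O(K)}$. For standard Gaussians on hyperplanes, the dependence on $K$ was made subexponential by Chen et al.\ \cite{CLS} and quasipolynomial by Diakonikolas and Kane \cite{DK20}. Implicit computation with high-order moments has led to polynomial time algorithms for related mixtures \cite{DK24,LL}, and mixtures of linear regressions can now be learned in polynomial time \cite{MLR}. For well separated centered Gaussians with arbitrary covariances, Anderson et al.\ \cite{ABBKS} obtain a running time of $m^{O(1)}$ times a function of the smallest weight.

The standard lower bounds do not apply to this setting. Those of Diakonikolas et al.\ \cite{DKS}, and their cryptographic counterparts \cite{BRST,GVV}, use parallel \emph{affine} hyperplanes whose offsets imitate the moments of a Gaussian. Those for subspace recovery \cite{HM} and list-decodable regression \cite{DKPPS} use outliers that need not come from the model. There is a reason for the gap, pointed out in \cite[Proposition 2.2]{ABBKS}. If a centered Gaussian mixture has the first four moments of a standard Gaussian in some direction, then every component has unit variance in that direction. So the normal to a linear subspace cannot be concealed against a Gaussian background.

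We show that it can be concealed against a background of lines. We work with statistical query algorithms \cite{FGRVX,Kearns}, which see the data through averages of limited accuracy. This class contains moment methods, and it contains EM and gradient iterations as long as they are stable under errors the size of sampling noise. With $K=m^3$ components, such algorithms need $m^{\Omega(\log m/\log\log m)}$ queries, or inverse accuracy of that order, to decide whether any component is supported on a hyperplane. The hyperplane may be free of noise, and every component may be arbitrarily close to isotropic on its support. We also give an algorithm showing that the exponent is correct up to a constant factor, including its dependence on the codimension and on the anisotropy.

The key idea comes from the smallest case of the Conway embedding, which is drawn in the first figure of \cite{SLLM}. The subspaces of $\R^2$ form two poles and an equator. We show that a Gaussian mixture along the equator is equivalent to a mixture along two segments that join the poles through one point of the equator. This exchanges two lines for planes. It follows that the moments of a mixture on two lines leave room for a third line in their span. By repeating the step we make room for every low-dimensional coordinate marginal of the hidden component.

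The paper is laid out as follows. Section~\ref{model} gives the model and the main theorem. Section~\ref{exchange} proves the exchange identity and derives a Harnack inequality from it. Section~\ref{hard} constructs the hard mixtures, and Section~\ref{lower} proves the lower bound. Section~\ref{upper} gives the matching algorithm. Section~\ref{disc} discusses the scope of the result.

\section{Model specification}\label{model}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors of $\R^m$ are $e_1,\dots,e_m$. A subspace $\mathbf{U}\in\operatorname{Gr}(m-q,m)$ has projection matrix $P$, and $Q=I-P$. For $T\subseteq\{1,\dots,m\}$, the matrix $Q_T$ is $Q$ with all rows and columns outside $T$ set to zero. The letters $c$ and $C$ denote positive absolute constants.

We use three classical inequalities \cite{BE}. Let $p$ be a real polynomial of degree at most $n$ with $|p|\le1$ on $[-1,1]$. Markov's inequality gives $|p'|\le n^2$ on $[-1,1]$. Chebyshev's inequality gives $|p(t)|\le\cosh\sqrt2<3$ for $|t|\le1+n^{-2}$. Bernstein's inequality gives $\max|h'|\le n\max|h|$ for a trigonometric polynomial $h$ of degree at most $n$. Markov's inequality implies that if an interval is cut into $2n^2$ equal parts, then every polynomial of degree at most $n$ satisfies
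\begin{equation}\label{grid}
\max_{\text{interval}}|p|\le 2\max_{\text{endpoints of the parts}}|p|.
\end{equation}

\subsection{Likelihood specification}
In the model of \cite{SLLM}, a centered component with orthonormal basis $U_k\in\R^{m\times d_k}$ has distribution
\[
\N_m\bigl(0,\;U_k(\Sigma_k-\sigma_k^2I_{d_k})U_k^\T+\sigma_k^2I_m\bigr).
\]
We abbreviate $\N(D)=\N_m(0,I+D)$ and use only two kinds of component.
\begin{description}
\item[Lines and planes] These are the $\N(D)$ with $\operatorname{rank}D\le2$ and $\|D\|\le\lambda$, where $0<\lambda\le1/2$. They have $d_k\le 2$ and $\sigma_k=1$. We denote the set of such $D$ by $\mathcal{D}_\lambda$.
\item[A flat component] This is $\N(-Q)$, the standard Gaussian on a subspace $\mathbf{U}$ of codimension $q\ge1$. It has $d_k=m-q$, $\Sigma_k=I$ and $\sigma_k=0$.
\end{description}
Let $\mathcal{M}_0$ be the set of mixtures of lines and planes. Let $\mathcal{M}_q$ be the set of mixtures of lines, planes and one flat component of codimension $q$. In both classes every weight is required to be at least $1/K$, so there are at most $K$ components.

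Statistically these classes are easy to tell apart. Almost surely, $m-q+1$ observations are linearly dependent if and only if they all come from the flat component. Hence $CKm$ observations and an exhaustive search decide between $\mathcal{M}_0$ and $\mathcal{M}_q$, and recover $\mathbf{U}$ exactly, with probability at least $0.9$.

\subsection{Statistical queries and the main theorem}
A \emph{statistical query algorithm} with tolerance $\tau$ accesses a distribution $F$ by submitting Borel functions $g:\R^m\to[-1,1]$. For each it receives a number within $\tau$ of $\int g\,dF$. It may be adaptive and randomized, and it must succeed with probability at least $2/3$ however the answers are chosen. Tolerance $\tau$ corresponds to a sample of size about $\tau^{-2}$.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $m\ge C$, $m^3\le K\le m^{\log m}$, $0<\lambda\le1/2$ and $1\le q\le\lambda m^{c}$, and put
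\[
r_*=\frac{\log K}{\log(q\lambda^{-1}\log m)}.
\]
\begin{enumerate}[\upshape (i)]
\item No statistical query algorithm that makes at most $m^{cr_*}$ queries of tolerance $m^{-cr_*}$ distinguishes $\mathcal{M}_0$ from $\mathcal{M}_q$. Nor can such an algorithm find, for every $F\in\mathcal{M}_q$, a unit vector $y$ with $\|Qy\|^2\ge m^{-1/2}$.
\item There is a statistical query algorithm with tolerance $m^{-Cr_*}$ and running time $m^{Cr_*}$ that distinguishes $\mathcal{M}_0$ from $\mathcal{M}_q$. For $F\in\mathcal{M}_q$ it also returns a projection matrix $\widehat P$ with $\|\widehat P-P\|\le1/K$.
\end{enumerate}
\end{theorem}

For example, take $K=m^3$ and $q=1$. For fixed $\lambda$ the complexity is $m^{\Theta(\log m/\log\log m)}$. For $\lambda=m^{-\epsilon}$ with small fixed $\epsilon$ it is $m^{\Theta(1/\epsilon)}$. Part (i) places no limit on the computation done between queries. Its proof also covers a flat component with any noise level $0\le\sigma<1$, on replacing $Q$ by $(1-\sigma^2)Q$ in Section~\ref{lower}.

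\section{Exchanging lines for planes}\label{exchange}

For an integer $\ell\ge1$, let $\mathcal{W}_\ell$ be the linear span of the functions
\[
D\mapsto(u^\T Du)^k,\qquad u\in\R^m,\quad 0\le k\le\ell,
\]
on symmetric $m\times m$ matrices. The characteristic function of $\N(D)$ is $e^{-\|u\|^2/2}e^{-u^\T Du/2}$. So two mixing measures give the same moments up to order $2\ell$ exactly when they agree on $\mathcal{W}_\ell$.

The space $\mathcal{W}_\ell$ is much smaller than the space of all polynomials in $D$ of degree $\ell$. On $2\times2$ matrices its members solve a wave equation. The identity below was suggested by a limiting case of the mean value theorem of \'Asgeirsson \cite{Asg} for such equations, in the form studied by John \cite{John}. We prove it directly.

\subsection{An integral identity}

\begin{lemma}\label{identity}
For $\alpha,\beta\in\R^m$ let
\[
D_\phi=(\alpha\cos\phi+\beta\sin\phi)(\alpha\cos\phi+\beta\sin\phi)^\T-\alpha\alpha^\T.
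\]
Then for every $W\in\mathcal{W}_\ell$,
\[
\int_0^\pi\frac{W(D_\phi)-W(0)}{\sin\phi}\,d\phi
=\int_0^\pi\frac{W(-\alpha\alpha^\T\sin^2\phi)+W(\beta\beta^\T\sin^2\phi)-2W(0)}{\sin\phi}\,d\phi .
\]
\end{lemma}

\begin{proof}
By linearity we may take $W(D)=(u^\T Du)^k$ with $k\ge1$. Put $x=u^\T\alpha$, $y=u^\T\beta$ and $\Delta(\phi)=(x\cos\phi+y\sin\phi)^2-x^2$. The claim is that
\begin{equation}\label{scalar}
\int_0^\pi\frac{\Delta(\phi)^k}{\sin\phi}\,d\phi=\bigl(y^{2k}+(-1)^kx^{2k}\bigr)J_k,
\end{equation}
where $J_k=\int_0^\pi\sin^{2k-1}\phi\,d\phi=2\int_0^1(1-t^2)^{k-1}\,dt$. Both sides are homogeneous polynomials in $(x,y)$, so we may assume $(x,y)=(\cos\theta,\sin\theta)$ with $0<\theta<\pi/2$. Then
\[
\Delta(\phi)=\sin\phi\,\sin(2\theta-\phi)=\sin^2\theta-\sin^2(\phi-\theta).
\]

On $(0,2\theta)$ pair the points $\phi=\theta\pm\psi$. They give the same value of $\Delta$, and
\[
\frac1{\sin(\theta+\psi)}+\frac1{\sin(\theta-\psi)}=\frac{2\sin\theta\cos\psi}{\Delta}.
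\]
With the substitution $\sin\psi=t\sin\theta$, the integral over $(0,2\theta)$ is therefore
\[
2\sin\theta\int_0^\theta(\sin^2\theta-\sin^2\psi)^{k-1}\cos\psi\,d\psi=J_k\sin^{2k}\theta .
\]
For the remaining range put $\theta'=\pi/2-\theta$. Since $\Delta(\pi-\phi)=-\sin\phi\,\sin(2\theta'-\phi)$, the same computation shows that the integral over $(2\theta,\pi)$ is $(-1)^kJ_k\cos^{2k}\theta$. This proves \eqref{scalar}.
\end{proof}

When $\alpha$ and $\beta$ are orthonormal, $D_\phi+\alpha\alpha^\T$ runs over the projections onto the lines in their span, which is the equator $\operatorname{Gr}(1,2)$. The matrices on the right side of the identity, shifted in the same way, join the poles $0$ and $\alpha\alpha^\T+\beta\beta^\T$ to the point $\alpha\alpha^\T$.

\subsection{A Harnack inequality}
The weight $1/\sin\phi$ is positive. A nonnegative $W$ that is small on the two segments should therefore be small on the equator. The weight is not integrable, but for polynomials of degree $\ell$ this costs only a power of $\ell$.

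Let $E_1=\operatorname{diag}(1,0)$ and $E_2=\operatorname{diag}(0,1)$, and let
\[
\mathcal{B}=\{X:\ -E_1\preceq X\preceq E_2\}.
\]
This is the ball of radius $1/2$ about $(E_2-E_1)/2$ in the space of symmetric $2\times2$ matrices with the operator norm. Fix a $10^{-6}\ell^{-7}$-net $\mathcal{X}\subset\mathcal{B}$ with at most $C\ell^{21}$ points. For $\alpha,\beta\in\R^m$ let $\Lambda=[\alpha\ \ \beta]$ and
\[
\mathcal{X}(\alpha,\beta)=\{\Lambda X\Lambda^\T:X\in\mathcal{X}\}.
\]
Every $D$ in this finite set has rank at most two and satisfies $-\alpha\alpha^\T\preceq D\preceq\beta\beta^\T$. We do not require $\alpha$ and $\beta$ to be independent or nonzero.

\begin{theorem}\label{harnack}
Let $W\in\mathcal{W}_\ell$ be nonnegative on $\mathcal{X}(\alpha,\beta)$. Suppose that $|W(-t\alpha\alpha^\T)|\le A$ and $|W(t\beta\beta^\T)|\le A$ for $0\le t\le1$, and put $H=10^5\ell^3$. Then $|W|\le HA$ on $\mathcal{X}(\alpha,\beta)$, and
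\[
\bigl|W\bigl(-t(\alpha+\epsilon\beta)(\alpha+\epsilon\beta)^\T\bigr)\bigr|\le HA
\qquad\text{for } 0\le t\le1,\quad |\epsilon|\le\frac1{4\ell^2}.
\]
\end{theorem}

\begin{proof}
Let $V(X)=W(\Lambda X\Lambda^\T)$, a polynomial of degree at most $\ell$, and let $M=\max_{\mathcal{B}}|V|$. Let $\mathcal{B}^+$ be the concentric ball of radius $(1+\ell^{-2})/2$. Chebyshev's inequality along lines through the center gives $|V|\le3M$ on $\mathcal{B}^+$. Any segment of half-length $1/(2\ell^2)$ with midpoint in $\mathcal{B}$ lies in $\mathcal{B}^+$, so by Markov's inequality $V$ is $6\ell^4M$-Lipschitz on $\mathcal{B}$. Since $V\ge0$ on the net,
\[
V\ge-\eta\quad\text{on }\mathcal{B},\qquad\text{where }\eta=6\cdot10^{-6}\ell^{-3}M.
\]

For $a,b\in[0,1]$ consider the curve
\[
X_\phi=\begin{bmatrix}a\cos\phi\\ b\sin\phi\end{bmatrix}\begin{bmatrix}a\cos\phi\\ b\sin\phi\end{bmatrix}^\T-a^2E_1 .
\]
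It satisfies $-a^2E_1\preceq X_\phi\preceq b^2E_2$, so it lies in $\mathcal{B}$. These curves cover the interior of $\mathcal{B}$. Indeed, an interior point $\left[\begin{smallmatrix}-x&z\\ z&y\end{smallmatrix}\right]$ has $x,y>0$, $z^2\le(1-x)y$ and $z^2\le x(1-y)$. It equals $X_\phi$ for
\[
\cot\phi=z/\sqrt{xy},\qquad a^2=x+z^2/y,\qquad b^2=y+z^2/x.
\]

Fix one curve and put $h(\phi)=V(X_\phi)-V(0)$ and $G=\max|h|$. Then $h$ is a $\pi$-periodic trigonometric polynomial of degree at most $2\ell$, with $h(0)=0$ and $h\ge-(A+\eta)$. By Markov's inequality, $|V(-tE_1)-V(0)|$ and $|V(tE_2)-V(0)|$ are at most $2\ell^2At$ for $0\le t\le1$. Lemma~\ref{identity} for the vectors $a\alpha$ and $b\beta$ therefore gives
\begin{equation}\label{mean}
\int_0^\pi\frac{h(\phi)}{\sin\phi}\,d\phi\le4\ell^2A\int_0^\pi\sin\phi\,d\phi=8\ell^2A .
\end{equation}

Suppose that $G>A+\eta$, so that $h$ takes the value $+G$. Bernstein's inequality gives $|h'|\le2\ell G$. Hence $h\ge G/2$ on a subinterval of $(0,\pi)$ of length $1/(2\ell)$, and the positive part of $h$ contributes at least $G/(4\ell)$ to the integral in \eqref{mean}. The same derivative bound gives $|h(\phi)|\le\pi\ell G\sin\phi$. So the negative part of $h$ is at most
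\[
\min(A+\eta,\ \pi\ell G\sin\phi)\le\sqrt{\pi\ell G(A+\eta)\sin\phi}.
\]
Since $\int_0^\pi(\sin\phi)^{-1/2}\,d\phi\le2\pi$, we obtain
\[
\frac{G}{4\ell}\le8\ell^2A+12\sqrt{\ell G(A+\eta)},
\]
and thus $G\le96^2\ell^3(A+\eta)$. This bound also holds when $G\le A+\eta$.

Taking the supremum over all the curves gives
\[
M\le10^4\ell^3(A+\eta)=10^4\ell^3A+0.06M.
\]
Hence $|V|\le3M\le HA$ on $\mathcal{B}^+$. Finally, the matrix $-t(1,\epsilon)^\T(1,\epsilon)$ is within $2|\epsilon|\le1/(2\ell^2)$ of $-tE_1\in\mathcal{B}$, so it lies in $\mathcal{B}^+$.
\end{proof}

The new vector $\alpha+\epsilon\beta$ keeps $\alpha$ at full length. We can therefore apply the theorem repeatedly, adding one coordinate at a time, without shrinking the coordinates already present.

\section{Specification of the hard mixtures}\label{hard}

For a finitely supported signed measure $\mu$ on matrices $D\succeq-I$, write $F_\mu=\sum_D\mu(D)\N(D)$ and $\|\mu\|_1=\sum_D|\mu(D)|$.

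\subsection{The background}
Let $\mu_0$ be the uniform distribution on
\[
\mathcal{G}_0=\Bigl\{\frac{j\lambda}{2\ell^2}\,e_ie_i^\T:\ 1\le i\le m,\ 0\le j\le2\ell^2\Bigr\}.
\]
Thus $F_{\mu_0}$ is a mixture on the coordinate axes, observed in unit noise.

Fix an integer $1\le r\le\ell$ and a nonempty set $S$ of coordinates. Put $b=\sqrt\lambda/(4\ell^2)$ and cut $[-b,b]$ into $8\ell^2$ equal parts. Let $\mathcal{Z}_j$ be the set of vectors that are supported on at most $j$ coordinates of $S$ and whose entries are endpoints of these parts. Define
\[
\mathcal{G}=\mathcal{G}_0\cup\bigcup_{\alpha\in\mathcal{Z}_{r-1},\ i\in S}\mathcal{X}(\alpha,\sqrt\lambda\,e_i).
\]
Since $\|\alpha\|^2\le rb^2\le\lambda$, we have $\mathcal{G}\subset\mathcal{D}_\lambda$.

In this section $Q$ may be any symmetric matrix such that
\begin{equation}\label{spread}
0\preceq Q\preceq I,\qquad Q=Q_S,\qquad \max_iQ_{ii}\le\frac{\lambda}{32\ell^6}.
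\end{equation}

\begin{lemma}\label{dominate}
Let $W\in\mathcal{W}_\ell$ be nonnegative on $\mathcal{G}$, and put $\Gamma=2|\mathcal{G}_0|(6H)^r$. Then
\[
|W(D)|\le\Gamma\int W\,d\mu_0
\]
for every $D\in\mathcal{G}$, and for every $D=-Q_T$ with $T\subseteq S$ and $|T|\le r$.
\end{lemma}

\begin{proof}
Let $A_0$ be the maximum of $|W(te_ie_i^\T)|$ over $1\le i\le m$ and $0\le t\le\lambda$. By \eqref{grid} and the nonnegativity of $W$ on $\mathcal{G}_0$, we have $A_0\le2|\mathcal{G}_0|\int W\,d\mu_0$.

We claim that
\begin{equation}\label{chain}
|W(-tzz^\T)|\le H^jA_0\qquad\text{for } z\in\mathcal{Z}_j,\quad 0\le t\le1,\quad 0\le j\le r.
\end{equation}
For $j=0$ this says $|W(0)|\le A_0$. Every $z\in\mathcal{Z}_{j+1}$ has the form $\alpha+\epsilon\sqrt\lambda\,e_i$ with $\alpha\in\mathcal{Z}_j$, $i\in S$ and $|\epsilon|\le1/(4\ell^2)$. So Theorem~\ref{harnack} gives the induction step. It also gives $|W|\le H^rA_0$ on $\mathcal{G}$, which is the first assertion.

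Now fix $T$. The function $z\mapsto W(-tzz^\T)$ has degree at most $2\ell$ in each coordinate. Applying \eqref{grid} to one coordinate at a time, we deduce from \eqref{chain} that
\[
|W(-tzz^\T)|\le A:=(2H)^rA_0
\]
for $0\le t\le1$ and all $z$ supported on $T$ with $\|z\|\le b$. Let $W_k$ be the homogeneous part of $W$ of degree $k$. Markov's inequality applied $k$ times in $t$, followed by rescaling $z$, gives
\[
|W_k(-zz^\T)|\le\frac{A}{k!}\Bigl(\frac{2\ell^2\|z\|^2}{b^2}\Bigr)^k
\]
for every $z$ supported on $T$.

Take $z\sim\N_m(0,Q_T)$. The function $W_k$ is a combination of the functions $(u^\T Du)^k$, so $\E W_k(-zz^\T)=(2k-1)!!\,W_k(-Q_T)$. By Minkowski's inequality, $\E\|z\|^{2k}\le(2k-1)!!\,(\tr Q_T)^k$. Summing over $k$ and using \eqref{spread},
\[
|W(-Q_T)|\le A\exp\bigl(2\ell^2b^{-2}\tr Q_T\bigr)\le Ae^r\le(6H)^rA_0 .\qedhere
\]
\end{proof}

\subsection{Cancelling the marginals of the hidden component}
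For $T\subseteq S$ with $|T|\le r$ define
\[
\kappa_T=\sum_{T\subseteq T'\subseteq S,\ |T'|\le r}(-1)^{|T'\setminus T|}.
\]
Then $\sum_T|\kappa_T|\le(|S|+1)^{2r}$. By M\"obius inversion, for every $R\subseteq S$,
\begin{equation}\label{mobius}
\sum_{T\supseteq R}\kappa_T=\begin{cases}1&\text{if }|R|\le r,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
We subtract the marginals of order at most $r$ from the hidden component by setting
\[
\theta_Q=\delta_{-Q}-\sum_T\kappa_T\,\delta_{-Q_T}.
\]
The measure $\mu_0+\theta_Q/K$ has negative weights. The next theorem shows that lines and planes can absorb them.

\begin{theorem}\label{hide}
There is an absolute constant $C_0\ge1$ such that the following holds when $K\ge m^2(2\ell|S|)^{C_0r}$. We have $F_{\mu_0}\in\mathcal{M}_0$. For every $Q$ satisfying \eqref{spread} there is a probability measure
\[
\mu_Q=\frac1K\delta_{-Q}+\sum_{D\in\mathcal{G}}w_D\delta_D,\qquad w_D\ge\frac1K,
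\]
of the form
\begin{equation}\label{decomp}
\mu_Q=\mu_0+\frac1K\theta_Q+\rho .
\end{equation}
Here $\|\rho\|_1\le3$, every atom $D$ of $\rho$ has $\|D\|_F^2\le1/2$, and $\int W\,d\rho=0$ for all $W\in\mathcal{W}_\ell$.
\end{theorem}

\begin{proof}
Let $\nu=\sum_{D\in\mathcal{G}}\delta_D+\sum_T\kappa_T\delta_{-Q_T}$. We have $|\mathcal{G}_0|\le3\ell^2m$ and
\[
\|\nu\|_1\le3\ell^2m+C\ell^{21}(1+8\ell^2|S|)^r+(|S|+1)^{2r}.
\]
For a suitable $C_0$ it follows that $|\mathcal{G}_0|\le K$ and $\Gamma\|\nu\|_1\le K$. The first bound gives $F_{\mu_0}\in\mathcal{M}_0$. By the second bound and Lemma~\ref{dominate},
\[
\int W\,d(\mu_0-\nu/K)\ge0
\]
for every $W\in\mathcal{W}_\ell$ that is nonnegative on $\mathcal{G}$. The set $\mathcal{G}$ is finite and $\mathcal{W}_\ell$ is finite dimensional. So Farkas' lemma gives a nonnegative measure $\mu'$ on $\mathcal{G}$ that agrees with $\mu_0-\nu/K$ on $\mathcal{W}_\ell$.

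Put $w_D=\mu'(D)+1/K$ and $\rho=\mu'-\mu_0+\nu/K$. Then \eqref{decomp} holds and $\rho$ annihilates $\mathcal{W}_\ell$. In particular $\rho$ has total mass zero. So does $\theta_Q$, by \eqref{mobius} with $R=\emptyset$. Hence $\mu_Q$ is a probability measure. We can write
\[
\rho=\sum_{D\in\mathcal{G}}w_D\delta_D-\mu_0+\frac1K\sum_T\kappa_T\delta_{-Q_T},
\]
and each of the three terms has norm at most one, after enlarging $C_0$ if necessary. Finally, $\|D\|_F^2\le2\lambda^2\le1/2$ on $\mathcal{G}$, and $\|Q_T\|_F\le\tr Q_T\le1/2$.
\end{proof}

\section{The lower bound}\label{lower}

We now choose $Q$ at random and show that no fixed query separates $F_{\mu_Q}$ from $F_{\mu_0}$. The use of Hermite expansions and sparse hidden directions follows \cite{DKS}. The flat component is singular, so the usual bounds through chi-squared divergence do not apply. As in \cite{DKRS}, we get around this by averaging over a continuous family of directions.

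For a power series $\Phi(u)=\sum_a\Phi_au^a$, where $a$ runs over multi-indices, let
\[
\|\Phi\|_*^2=\sum_aa!\,|\Phi_a|^2.
\]
This norm is invariant under rotations of $u$. If a finite signed measure $F$ has Fourier transform $e^{-\|u\|^2/2}\Phi(u)$ with $\Phi$ entire, we call $\Phi$ its \emph{symbol}. The symbol of $\N(D)$ is $e^{-u^\T Du/2}$.

Let $\gamma=\N(0)$. The Hermite polynomials $\mathrm{He}_a$ are orthogonal in $L^2(\gamma)$ with squared norms $a!$, and $\mathrm{He}_a\,d\gamma$ has symbol $(iu)^a$. So if $\|\Phi\|_*<\infty$, uniqueness of Fourier transforms shows that $F$ has a density with respect to $\gamma$ whose $L^2(\gamma)$ norm is $\|\Phi\|_*$. Thus
\begin{equation}\label{symbol}
\Bigl|\int g\,dF\Bigr|\le\|\Phi\|_*\qquad\text{whenever }|g|\le1.
\end{equation}

\subsection{The remainder}

\begin{lemma}\label{remainder}
The measure $\rho$ in Theorem~\ref{hide} satisfies $|\int g\,dF_\rho|\le3\cdot2^{-\ell/2}$ whenever $|g|\le1$.
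\end{lemma}

\begin{proof}
Suppose $D$ has eigenvalues $\lambda_1,\dots,\lambda_m$. The part of $e^{-u^\T Du/2}$ of degree $2k$ has squared norm
\[
\sum_{|a|=k}\prod_i\binom{2a_i}{a_i}4^{-a_i}\lambda_i^{2a_i}\le\|D\|_F^{2k}.
\]
For an atom of $\rho$, the terms with $k>\ell$ therefore have total norm at most $2^{-\ell/2}$. The terms with $k\le\ell$ integrate to zero against $\rho$. Now apply \eqref{symbol} and $\|\rho\|_1\le3$.
\end{proof}

\subsection{A random subspace}
Put $s=\lceil128\ell^6/\lambda\rceil$ and assume $qs\le m^{1/6}$. Fix $q$ disjoint blocks of $\lfloor m/q\rfloor$ coordinates. Independently for $j=1,\dots,q$,
\begin{enumerate}[\upshape (a)]
\item draw a uniformly random subset $S_j$ of size $s$ from the $j$th block;
\item draw a vector $h_j$ supported on $S_j$, with independent $\operatorname{Unif}[1,2]$ entries there;
\item set $v_j=h_j/\|h_j\|$.
\end{enumerate}
Let $S=\bigcup_jS_j$ and $Q=\sum_jv_jv_j^\T$. Then $Q$ is a projection of rank $q$ with $Q_{ii}\le4/s$, so \eqref{spread} holds.

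\begin{lemma}\label{query}
For $m\ge C$ and every Borel function $g$ with $|g|\le1$,
\[
\E\Bigl|\int g\,dF_{\theta_Q}\Bigr|\le m^{-r/4}.
\]
\end{lemma}

\begin{proof}
Write $e^{u^\T Qu/2}=\sum_ac_a(Q)u^a$. The entries of $Q$ are nonnegative, so $c_a(Q)\ge0$. Replacing $Q$ by $Q_T$ keeps exactly the monomials with $\supp a\subseteq T$. By \eqref{mobius}, the symbol of $F_{\theta_Q}$ is
\[
\sum_{|\supp a|>r}c_a(Q)u^a .
\]
Let $\varepsilon(Q)$ be the sign of $\int g\,dF_{\theta_Q}$, and apply \eqref{symbol} to the finite signed measure $\E[\varepsilon(Q)F_{\theta_Q}]$. With primes denoting an independent copy, we get
\begin{equation}\label{second}
\Bigl(\E\Bigl|\int g\,dF_{\theta_Q}\Bigr|\Bigr)^2\le\E\sum_{|\supp a|>r}a!\,c_a(Q)c_a(Q').
\end{equation}
The sum on the right vanishes unless $|S\cap S'|>r$. It is at most the sum over all $a$, which factors over the blocks as
\[
\prod_{j=1}^q\sum_{k\ge0}\binom{2k}{k}4^{-k}(v_j^\T v_j')^{2k}=\prod_{j=1}^q\bigl(1-(v_j^\T v_j')^2\bigr)^{-1/2}.
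\]

Condition on $Q$ and $S'$. The factors are then independent, and the $j$th equals one if $S_j\cap S_j'=\emptyset$. In general it equals $\|h_j'\|/\operatorname{dist}(h_j',\R v_j)$, and $\|h_j'\|\le2\sqrt s$. Projecting onto three coordinates of $S_j'$ bounds the denominator below by the distance from a uniform point of a unit cube in $\R^3$ to a fixed line. That distance is at most $t$ with probability at most $\sqrt3\,\pi t^2\le6t^2$. Its reciprocal therefore has mean at most $2\sqrt6<5$. So the product has conditional mean at most $(10\sqrt s)^{|S\cap S'|}$.

A given set of $n$ coordinates lies in $S'$ with probability at most $(2qs/m)^n$. Hence
\[
\Pr(|S\cap S'|\ge n)\le(2q^2s^2/m)^n.
\]
For large $m$ we have $20q^2s^{5/2}/m\le m^{-1/2}$. The right side of \eqref{second} is then at most $\sum_{n>r}m^{-n/2}\le m^{-r/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\upshape(i)]
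Put $L=q\lambda^{-1}\log m$, so that $K=L^{r_*}$. Choose
\[
c_1=\frac1{66C_0},\qquad c=\frac{c_1}{20},\qquad r=\lfloor c_1r_*\rfloor,\qquad\ell=\lceil2r\log m\rceil.
\]
For large $m$ we have $e\le L\le m^{2c}$. Hence $c_1r_*\ge30$, $r/10\ge cr_*$ and $r\le\log^2m$. It follows that $\ell\le3\log^3m$ and $qs\le Cq\lambda^{-1}\log^{18}m$. So $qs\le m^{1/6}$ and $2\ell qs\le L^{22}$. Therefore
\[
m^2(2\ell qs)^{C_0r}\le K^{2/3}K^{1/3}=K.
\]
By Theorem~\ref{hide}, $F_{\mu_0}\in\mathcal{M}_0$ and $F_{\mu_Q}\in\mathcal{M}_q$ for every realization of $Q$.

Consider an algorithm that makes at most $m^{r/10}$ queries of tolerance $\tau\ge m^{-r/10}$. Run it with each query $g$ answered by $\int g\,dF_{\mu_0}$. This run is independent of $Q$. Since $3\cdot2^{-\ell/2}\le3m^{-r/2}\le\tau/2$, the decomposition \eqref{decomp} and Lemma~\ref{remainder} show that an answer is also valid for $F_{\mu_Q}$ unless $|\int g\,dF_{\theta_Q}|>\tau/2$. By Lemma~\ref{query}, the probability that this occurs for some query is at most
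\[
m^{r/10}\cdot2m^{-r/4}/\tau\le2m^{-r/20}\le0.1.
\]

A correct test reports $\mathcal{M}_0$ in this run with probability at least $2/3$. So for some $Q$ it reports $\mathcal{M}_0$ on valid answers for $F_{\mu_Q}$ with probability at least $2/3-0.1>1/3$. This is a contradiction.

For the second assertion, the unit vector $y$ returned by the run is independent of $Q$. Thus $\E\|Qy\|^2\le\E\sum_{i\in S}y_i^2\le2qs/m$, and $\|Qy\|^2\ge m^{-1/2}$ has probability at most $2m^{-1/3}\le0.1$. So for some $Q$, and some valid way of answering, the algorithm succeeds with probability at most $0.2$.
\end{proof}

The symbols of $F_{\theta_Q}$ and $F_\rho$ have no terms of degree $r$ or less. So $F_{\mu_Q}$ and $F_{\mu_0}$ also have exactly the same moments up to order $r$. In particular, every polynomial of degree at most $r$ in any number of observations has the same mean under both.

\section{A matching algorithm}\label{upper}

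Write $F=\sum_kw_k\N(D_k)$, and let $\widehat F$ be its characteristic function. In this section $\ell$ is the smallest even integer that is at least $5r_*$. For large $m$ we have $\ell\le6\log^2m$ and $K\le m^\ell$. The algorithm uses moments of order $2\ell$ to confine the normals of $\mathbf{U}$ to a small convex set. It then searches that set at random and checks candidates against $\widehat F$.

\subsection{A convex set containing the normals}
The form
\[
f(u)=\sum_kw_k(u^\T D_ku)^\ell=2^\ell\ell!\sum_{|a|=2\ell}\frac{u^a}{a!}\int\mathrm{He}_a\,dF
\]
can be estimated by statistical queries. Indeed, all covariances have norm at most two, so $\int\mathrm{He}_a^2\,dF\le(C\ell)^{2\ell}$. Put $\eta=(3m)^{-\ell}/(2K)$. Truncating $\mathrm{He}_a$ at level $m^{O(\ell)}$ and using tolerance $m^{-O(\ell)}$ gives a form $\tilde f$ whose coefficients differ from those of $f$ by at most $\eta$ in total. Let $\bar f=\tilde f+\eta\|u\|^{2\ell}$. Each $\|u\|^{2\ell}\pm u^a$ with $|a|=2\ell$ is a sum of squares. Hence both $\bar f-f$ and $f+2\eta\|u\|^{2\ell}-\bar f$ are sums of squares.

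We use pseudo-expectations, as in \cite{BKS}. Consider the linear functionals $\widetilde{\E}$ on polynomials in $y\in\R^m$ of degree at most $2\ell$ such that
\begin{enumerate}[\upshape (a)]
\item $\widetilde{\E}1=1$, $\widetilde{\E}$ is nonnegative on squares, and $\widetilde{\E}\|y\|^{2j}\le1$ for $j\le\ell$;
\item $K\bar f(u)-\widetilde{\E}(u^\T y)^{2\ell}$ is a sum of squares in $u$.
\end{enumerate}
Let $\mathcal{V}$ be the set of vectors $\widetilde{\E}y$. Maximizing a linear function over $\mathcal{V}$ is a semidefinite program of size $m^{O(\ell)}$ with bounded variables. It can be solved to within $m^{-C\ell}$ in time $m^{O(\ell)}$, and the estimates below leave room for such an error.

\begin{lemma}\label{round}
Let $F\in\mathcal{M}_q$ and $z\sim\N_m(0,I)$, and let $\hat y$ maximize $y^\T z$ over $\mathcal{V}$. With probability at least $m^{-C\ell}$, we have $\hat y\ne0$ and $\|P\hat y\|^2\le\|\hat y\|^2/16$.
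\end{lemma}

\begin{proof}
Let $v$ be a unit vector in the range of $Q$. Then $(u^\T Qu)^\ell-(u^\T v)^{2\ell}$ is a sum of squares. Since $\ell$ is even and the flat component has weight at least $1/K$, evaluation at $v$ satisfies (a) and (b). Thus $v\in\mathcal{V}$.

Nonnegative polynomials in one variable are sums of squares, so Jensen's inequality holds for $\widetilde{\E}$ and even powers of $u^\T y$. Every $y\in\mathcal{V}$ therefore satisfies $\|y\|\le1$ and
\begin{equation}\label{width}
(u^\T y)^{2\ell}\le K\bar f(u)\qquad\text{for all }u\in\R^m.
\end{equation}

Take $u=Pz$. The flat component contributes nothing to $f(Pz)$. For every other component, $PD_kP$ has rank at most two and norm at most $\lambda$, so $\E(z^\T PD_kPz)^\ell\le(2\lambda\ell)^\ell$. Also $\E\|z\|^{2\ell}\le(3m)^\ell$. Hence
\[
\E\,K\bar f(Pz)\le K(2\lambda\ell)^\ell+1.
\]
By the choice of $\ell$ we have $\lambda K^{1/\ell}\le(q\log m)^{1/5}$. So with probability at least $1/2$,
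\[
K\bar f(Pz)\le\omega^{2\ell},\qquad\text{where }\omega^2=4\ell(q\log m)^{1/5}.
\]

The event $\|Qz\|\ge50\omega$ is independent of this one. If $q\le\log^4m$, then $\omega^2\le4\ell\log m$, and the event has probability at least $m^{-C\ell}$ by the Gaussian tail in a single direction. If $q>\log^4m$, then $\omega^2\le24q^{3/4}$, and it has probability at least $1/2$ for large $m$.

Suppose both events hold, and put $v=Qz/\|Qz\|$. By the optimality of $\hat y$ and \eqref{width},
\[
\|Qz\|=v^\T z\le\hat y^\T z\le\|Qz\|\,\hat y^\T v+\omega .
\]
Thus $\hat y^\T v\ge49/50$. Since $\|\hat y\|\le1$, this gives $\|P\hat y\|^2\le\|\hat y\|^2/25$.
\end{proof}

\subsection{The procedure}
Put $R=4\sqrt{\log K}$.
\begin{enumerate}[\upshape 1.]
\item Compute $\bar f$.
\item Repeat $\lceil3m^{C\ell}\rceil$ times, with $C$ as in Lemma~\ref{round}:
\begin{enumerate}[\upshape (a)]
\item draw $z\sim\N_m(0,I)$ and compute $\hat y$, skipping the repetition if $\hat y=0$;
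\item set $\xi=R\hat y/\|\hat y\|$ and estimate $\widehat F(\xi)=\int\cos(\xi^\T x)\,dF$ to within $K^{-4}$;
\item if the estimate is at least $K^{-2}$, accept $\xi$ and go to Step 4.
\end{enumerate}
\item Report $\mathcal{M}_0$ and stop.
\item Report $\mathcal{M}_q$. Estimate $-\nabla^2\log\widehat F(\xi)$, and obtain $\widehat P$ by rounding each eigenvalue to the nearer of $0$ and $1$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}\upshape(ii)]
Every line or plane has covariance at least $I/2$. Together these components contribute at most $e^{-R^2/4}=K^{-4}$ to $\widehat F(\xi)$. So nothing is accepted when $F\in\mathcal{M}_0$.

Let $F\in\mathcal{M}_q$. With probability at least $1-e^{-3}$, some repetition produces a vector as in Lemma~\ref{round}. For that vector the flat component contributes at least $K^{-1}e^{-R^2/32}=K^{-3/2}$. So some $\xi$ is accepted.

Any accepted $\xi$ has $\widehat F(\xi)\ge K^{-2}/2$. Let $p_k$ be the share of the $k$th component in $\widehat F(\xi)$. The lines and planes have total share at most $2K^{-2}$. Hence the matrix
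\[
-\nabla^2\log\widehat F(\xi)=\sum_kp_k(I+D_k)-\operatorname{Cov}_{k\sim p}\bigl((I+D_k)\xi\bigr)
\]
is within $CR^2K^{-2}$ of $P$. It can be estimated to that accuracy from the integrals of $\cos(\xi^\T x)$, $x_i\sin(\xi^\T x)$ and $x_ix_j\cos(\xi^\T x)$, by truncated queries of tolerance $K^{-C}$. Rounding the eigenvalues at most doubles the error, so $\|\widehat P-P\|\le1/K$ for large $m$. The running time and the inverse tolerance are $m^{O(\ell)}=m^{O(r_*)}$.
\end{proof}

Detection remains quasipolynomial if the rank condition is dropped. Suppose each component has covariance of norm at most two, and either is singular or has $\|D_k\|\le\lambda$. Take instead the smallest even $\ell$ with $\lambda^\ell\le1/(4K)$. If no component is singular, then $\|u\|^{2\ell}/(2K)-\bar f$ is a sum of squares, because $D_k^{\otimes\ell}\preceq\lambda^\ell I$. Otherwise this form is negative at a unit null vector of a singular covariance. One semidefinite program of size $m^{O(\log K/\log(1/\lambda))}$ therefore decides between the two cases.

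\section{Discussion}\label{disc}

The dimensions in a mixture of linear subspaces can be statistically evident and still be out of reach of every polynomial statistical query algorithm. This happens inside the likelihood of \cite{SLLM}, with zero means, inverse polynomial weights and nearly isotropic covariances. A general procedure for that model that runs in polynomial time would have to use the data in some way that approximate averages cannot imitate.

The planes are essential to the construction. The function
\[
W(D)=\sum_{i\ne j}(D_{ii}D_{jj}+2D_{ij}^2)
\]
belongs to $\mathcal{W}_2$, vanishes on the coordinate axes and is positive at $-Q$. It is nonnegative whenever $D$ is semidefinite, and in particular on every line. With lines alone, a single fourth moment would expose the flat component. What cancels it are planes whose variance is slightly above the noise level in one direction and slightly below it in another.

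The result has two limitations. First, it is a lower bound for statistical queries and not a reduction from a standard computational assumption. It does not formally cover Markov chains that evaluate the likelihood exactly. Second, the flat component is perfectly separated from the rest of the mixture, but the lines and planes overlap heavily with one another. The theorem therefore leaves open whether subspaces with unknown covariances can be learned in polynomial time when every pair of components is well separated.

\end{document}
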